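# As Damping Vanishes, the Domain of Attraction Boundary Approaches the Operating Point in Almost Every Lossy Swing Model with Three or More Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy function methods and reduced-model algorithms describe the domain of attraction of a power system through objects that do not depend on the damping. For lossless networks, a fixed neighborhood of a stable operating point is indeed attracted at every positive damping. This paper shows that the lossless case is exceptional.

Consider the classical swing model with $n\ge3$ machines and a fixed reference machine, with all conductances and susceptances of the reduced network as parameters. Fix the inertias, the ratios of the damping coefficients, and operating angles that are either all zero or have no pairwise difference in $\frac\pi2\mathbb Z$. For Lebesgue almost every network whose undamped linearization has distinct positive frequencies, we prove that every neighborhood of the operating point contains periodic orbits for all sufficiently small damping. The radius of the largest attracted ball about the operating point therefore tends to zero. This happens for arbitrarily small losses, and also under uniform damping, where the operating point is always exponentially stable.

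Under uniform damping with nonresonant frequencies, the radius decays more slowly than any power of the damping. In an explicit resonant two-machine system it is proportional to the damping, and a small periodic orbit of index one lies on the boundary.

**Keywords:** Swing equations, Domain of attraction boundary, Transfer conductance, Energy function, Periodic orbit, Resonance

## 1 Introduction

A power system survives a fault if its state at clearing time lies in the domain of attraction (DOA) of the post-fault operating point. Chiang, Hirsch and Wu [1] described the DOA boundary through the stable manifolds of the critical elements on it. In computations, the second-order swing equations are often replaced by a first-order system for the angles, as in the BCU method [2]. Wu, Zhang, Zhu, Liu, Lin and Tang [3] compute the DOA boundary of this reduced system from its saddles and periodic orbits of index one. Their examples are lightly damped, and two of them have transfer conductances. They support the reduction by a correspondence between saddles and by earlier numerical evidence.

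The reduced system contains no damping parameter. Its use for lightly damped machines thus raises a basic question. Is there any neighborhood of the operating point that stays inside the true DOA as the damping becomes small?

Without losses, the energy function gives a positive answer. With losses, Narasimhamurthi [4] and Chiang [5] found obstructions to general energy functions. The lossless theory does extend to conductances that are small enough for the given damping [5, 6], and explicit conditions are known for overdamped machines [7]. Lossy models can also acquire periodic orbits through Hopf bifurcations, at which an equilibrium loses hyperbolicity [8, 9]. None of these results decides the question for a typical network whose operating point remains linearly stable.

We prove that the answer is negative for almost every such network with at least three machines, under assumptions **A1** and **A2** below (Theorem 2.1). At high-order resonances among three modes, the conductances can supply exactly the energy that the damping removes. Such resonances occur arbitrarily near the operating point. The obstruction lies in the true DOA, so no better choice of Lyapunov function can remove it.

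The closest result we know in dynamics is due to Gonchenko, Lamb, Rios and Turaev [10]. They show that symmetric elliptic points of Baire-generic reversible surface maps are limits of sinks and sources. Their perturbations range over a function space, whereas we have finitely many physical parameters and seek full measure.

Three earlier ideas enter our proof. Long periodic orbits are constructed from a normal form, as by Birkhoff and Lewis [11]. A resonant term is balanced against weak friction, as for forced oscillators [12]. Potential theory carries information from one parameter value to most others, in the spirit of Pérez-Marco [13]. The additional ingredients are a resonance at which exactly three harmonics dominate while one mode is exponentially small, and an explicit evaluation of these harmonics at arbitrarily high order.

Section 2 gives the model and the main theorem, and Section 3 proves it. Section 4 treats the rate of decay and the two-machine example. Section 5 concludes.

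## 2 Multi-Machine Power Systems with Transfer Conductances

Take machines $1,\dots,n$ and a reference machine $0$ with angle $\delta_0=0$. After the internal voltages are absorbed into the symmetric coefficients $B_{jl},G_{jl}$, and the self-conductances into the mechanical powers, the electrical powers are
$$P_{\mathrm ej}(\delta)=\sum_{0\le l\le n,\ l\ne j}\big(G_{jl}\cos(\delta_j-\delta_l)+B_{jl}\sin(\delta_j-\delta_l)\big).$$
Fix an operating point $\theta\in\mathbb R^n$, so that the mechanical powers are $P_{\mathrm e}(\theta)$. Put $\theta_{jl}=\theta_j-\theta_l$ and $x=\delta-\theta$. The swing equations are
$$\ddot x+\eta\Gamma\dot x=f(x),\qquad f(x)=M^{-1}\big(P_{\mathrm e}(\theta)-P_{\mathrm e}(\theta+x)\big).\tag{2.1}$$
Here $M$ and $\Gamma$ are fixed positive diagonal matrices, and $\eta>0$ measures the damping. The reduced system is $\dot x=f(x)$. The model of [3] has $\theta=0$ and uniform damping $\Gamma=\mathrm{Id}$.

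We make two assumptions.

- **A1.** Either (i) $\theta=0$, or (ii) $\sin2\theta_{jl}\ne0$ for all $1\le j<l\le n$.
- **A2.** The matrix $J=Df(0)$ has eigenvalues $-\Omega_j^2$ with $0<\Omega_1<\dots<\Omega_n$.

Almost every $\theta$ satisfies **A1**. Under uniform damping, the origin is exponentially stable for every $\eta>0$ exactly when the spectrum of $J$ is real and negative, and **A2** adds only simplicity. Let $\mathcal P\subset\mathbb R^{n(n+1)}$ be the open set of networks $(B,G)$ satisfying **A2**.

Let $\mathcal A_\eta$ be the set of states $(x,\dot x)$ whose trajectories converge to the origin. Let $\operatorname{rad}(\eta)$ be the supremum of the radii of balls about the origin contained in $\mathcal A_\eta$. When the origin is asymptotically stable, $\operatorname{rad}(\eta)=\operatorname{dist}(0,\partial\mathcal A_\eta)$. If $G=0$, the energy function gives $\inf_\eta\operatorname{rad}(\eta)>0$.

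Call $\varrho\in(0,1)$ a *cycle scale* of a network if, for every $0<\eta\le\exp(-\varrho^{-7})$, system (2.1) has a nonconstant periodic orbit in the shell $\varrho^2\le|(x,\dot x)|\le\varrho$.

**Theorem 2.1.** *Let $n\ge3$, fix $M$ and $\Gamma$, and let $\theta$ satisfy **A1**. For every $\varrho_0>0$, the networks with a cycle scale smaller than $\varrho_0$ contain an open subset of $\mathcal P$ of full Lebesgue measure.*

**Corollary 2.2.** *Under the same hypotheses, every network in a dense $G_\delta$ subset of $\mathcal P$ of full measure has the following properties.*

1. *$\operatorname{rad}(\eta)\to0$ as $\eta\to0$, and $\operatorname{rad}(\eta)\le|\log\eta|^{-1/7}$ along a sequence $\eta\to0$.*
2. *For each neighborhood $U$ of the origin, the number of periodic orbits in $U$ tends to infinity as $\eta\to0$.*
3. *For each such $U$ and all sufficiently small $\eta$, no function on $U$, even one depending on $\eta$, decreases strictly along all nonconstant trajectories in $U$.*

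*Proof.* Intersect the open sets for $\varrho_0=1,\frac12,\frac13,\dots$. A network in the intersection has arbitrarily small cycle scales, hence infinitely many with disjoint shells. A nonconstant periodic orbit is disjoint from $\mathcal A_\eta$, and no function decreases strictly along it. ∎

By contrast, **A2** gives the reduced system a fixed open domain of attraction.

## 3 Periodic Orbits near the Operating Point

### 3.1 Parameters and normal form

The line from machine $j$ to the reference contributes $-K_j\sin x_j+L_j(1-\cos x_j)$ to $M_jf_j$, where $(K_j,L_j)$ is a rotation of $(B_{j0},G_{j0})$. For distinct $j,l\ge1$,
$$M_jJ_{jl}=B_{jl}\cos\theta_{jl}-G_{jl}\sin\theta_{jl}.$$
Write $J=-S\Omega^2S^{-1}$, identifying $\Omega$ with a diagonal matrix. We use $\Omega$ as a parameter and collect the others in $\kappa$.

- In case (i), $MJ$ is an arbitrary symmetric matrix, which determines $B$. Take $S=M^{-1/2}O$ and $\kappa=(O,G)$ with $O\in SO(n)$.
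- In case (ii), $(B,G)\mapsto(J,L)$ is a linear isomorphism. Take $\kappa=(S,L)$ with $\det S>0$.

In both cases $\kappa$ ranges over a connected real analytic manifold $\mathcal K$, and $(\Omega,\kappa)\mapsto(B,G)$ is a submersion onto $\mathcal P$. A subset of $\mathcal P$ is therefore null exactly when its preimage is null. Let $\kappa_*$ be the point with $S=M^{-1/2}$ and $G=0$ or $L=0$, respectively. It describes uncoupled pendulums, $f_j=-\Omega_j^2\sin x_j$.

Put $x=Sy$ and $g(y)=S^{-1}f(Sy)+\Omega^2y=O(|y|^2)$. In the variables $\zeta^\pm=\frac12(y\mp i\Omega^{-1}\dot y)$, system (2.1) becomes
$$\mp i\dot\zeta^\pm=\Omega\zeta^\pm-\tfrac12\Omega^{-1}g(\zeta^++\zeta^-)+\tfrac{i\eta}2\,\Omega^{-1}S^{-1}\Gamma S\,\Omega(\zeta^+-\zeta^-).\tag{3.1}$$
For $\eta=0$ this system is reversible under the exchange $\zeta^+\leftrightarrow\zeta^-$.

Write $|k|=\sum|k_j|$, and suppose that $k\cdot\Omega\ne0$ for all $k\in\mathbb Z^n$ with $0<|k|\le d$. The usual removal of nonresonant monomials, degree by degree, gives a polynomial change $\zeta=\Psi(z)=z+O(|z|^2)$. It has real coefficients, commutes with the exchange, and transforms (3.1) into
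$$\mp i\dot z_j^\pm=\nu_j(I)z_j^\pm+V_j^\pm(z)+i\eta W_j^\pm(z),\qquad I_j=z_j^+z_j^-.\tag{3.2}$$
Here $\nu_j(I)=\Omega_j+\sum_l\nu_{jl}I_l+\cdots$ and $V=O(|z|^d)$, while $W$ has the linear part shown in (3.1). All Taylor coefficients are holomorphic in $(\Omega,\kappa)$ and real for real parameters. Real states are those with $z^-=\overline{z^+}$.

For $d\ge4$, define the *twist* as $\det(\nu_{j2},\nu_{j3},\Omega_j)_{j=1,2,3}$. At $\kappa_*$ the matrix $(\nu_{jl})$ is diagonal with nonzero diagonal entries, because the frequency of a pendulum decreases to first order in its energy. For fixed $\Omega$, the twist is thus nonzero for almost every $\kappa$.

Until Section 3.7, fix the following data:

- a frequency vector $\Omega^0$ with rationally independent entries;
- a compact set $\mathcal K_0\subset\mathcal K$ of positive measure on which the twist at $\Omega^0$ is nonzero;
- a connected, relatively compact open subset $\mathcal W$ of the complexification of $\mathcal K$, containing $\mathcal K_0$ and $\kappa_*$.

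Below, $Q$ is a sufficiently large prime, and constants do not depend on $Q$.

### 3.2 Choice of the resonance

Let $\sigma=(3-\sqrt5)/2=0.38196\ldots$ and $m=\lfloor\sigma Q\rfloor$. We choose integers $0<N_1<N_2<N_3=Q$ with
$$N_j/Q=\Omega_j^0/\Omega_3^0+O(Q^{-1/2}),\qquad N_2\text{ even},\qquad N_1+mN_2\equiv0\pmod Q.\tag{3.3}$$
To find them, let $N_2$ run through $\lfloor\sqrt Q\rfloor$ consecutive even integers near $Q\Omega_2^0/\Omega_3^0$. Since $2\sigma$ is badly approximable and $|m/Q-\sigma|\le1/Q$, the numbers $-mN_2/Q$ are $O(Q^{-1/2})$-dense modulo $1$. One of them gives a suitable $N_1$.

The lattice $\Lambda=\{k\in\mathbb Z^3:k\cdot N=0\}$ consists of the vectors with
$$k_2=k_1m-hQ,\qquad k_3=-(k_1N_1+k_2N_2)/Q,\qquad (k_1,h)\in\mathbb Z^2.$$
In particular,
$$|k_2|+|k_3|=(Q+N_2)\,|k_1\sigma-h|+O(|k_1|).\tag{3.4}$$
Let $u$, $v$ and $w=u+v$ correspond to $(k_1,h)=(2,1)$, $(1,0)$ and $(3,1)$. Then $u,v$ form a basis of $\Lambda$, the entry $u_2$ is odd, and $u_1v_2-u_2v_1=Q$. For $j=2,3$, the numbers $|u_j|,|v_j|,|w_j|$ are comparable to $Q$, and $|w_j|=|v_j|-|u_j|$. Define the norm
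$$\|k\|=(\tfrac12-\sigma)|k_1|+|k_1\sigma-h|.$$

**Lemma 3.1.**

1. *$\|u\|=2-4\sigma=0.4721\ldots$ and $\|v\|=\|w\|=\frac12$. Every nonzero $k\in\Lambda$ other than $\pm u,\pm v,\pm w$ has $\|k\|>0.68$.*
2. *Exactly one of $|u|,|v|,|w|$ is even.*
3. *Let $k\in\{u,v,w\}$, and let $a\ne k$ be an integer vector with each $a_l$ between $0$ and $k_l$. If $a\cdot N=\pm N_j$, then $a=\pm e_j$ or $a=k-\operatorname{sgn}(k_j)e_j$.*

*Proof.* For $k_1=0,1,\dots,5$, the least norms of the remaining vectors are $1$, $0.736\ldots$, $1$, $1.208\ldots$, $0.944\ldots$ and $0.6803\ldots$. For $k_1\ge6$ the norm exceeds $0.7$. This proves 1.

The parity of $|k|$ is a homomorphism $\Lambda\to\mathbb Z/2$. It is nonzero on $(0,Q,-N_2)$, which proves 2.

In 3, the vector $k'=a\mp e_j$ lies in $\Lambda$, with $-1\le k_1'\le k_1+1$. Its second entry lies within $1$ of the interval between $0$ and $k_2$. For $k_1'=-1,0,\dots,4$, the values of $k_2'/Q$ modulo $1$ are approximately
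$$0.618,\quad0,\quad0.382,\quad0.764,\quad0.146,\quad0.528.$$
The intervals for $u,v,w$, divided by $Q$, are approximately $[-0.236,0]$, $[0,0.382]$ and $[0,0.146]$. Hence $k'=0$ or $k'=k$. ∎

### 3.3 Reduction to three complex equations

Let $\gamma\in(0,10^{-3})$ be a constant, to be fixed in Section 3.5. Put
$$r=Q^{-1/5},\qquad R=r^\gamma,\qquad E=r^{Q+N_2}.$$
For fixed $C,c>0$ we have $C^QE^c\to0$. Use (3.2) near $\Omega^0$ with $d>1+60/\gamma$, so that $V$ and $DV$ are $O(Q^{-12})$ on the polydisc of radius $2R$.

For $s=(s_3,\dots,s_n)$ put $\omega=s_3/Q$, and define the real open set
$$\mathcal S=\{s:\ |s_j-\Omega_j^0|<r^2\text{ for }j\ge3,\ \ \operatorname{dist}(s_j,\omega\mathbb Z)>\omega/4\text{ for }j>3\}.$$
Since $\omega\ll r^2$, its measure is comparable to $r^{2(n-2)}$.

The independent complex variables will be $z_j^\pm$ and $\mu_j$ for $j\le3$, together with $\eta,\kappa,s$, in the domain
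$$|z_j^\pm|<R,\quad|\mu_j|<Q^{-3},\quad|\eta|<Q^{-12},\quad\kappa\in\mathcal W,\quad\operatorname{dist}(s,\mathcal S)<Q^{-3}.\tag{3.5}$$
With $I=(I_1,I_2,I_3,0,\dots,0)$, we define $\Omega$ as a holomorphic function of $(I,\mu,s,\kappa)$ by
$$\nu_j(I)=\omega N_j+\mu_j\quad(j\le3),\qquad\nu_j(I)=s_j\quad(j>3).\tag{3.6}$$
The implicit function theorem applies uniformly in $Q$, because $\nu=\Omega$ at $I=0$.

We look for solutions $\hat z(\tau)$ of period $2\pi$ in $\tau=\omega t$, of the form
$$\hat z_j^\pm=e^{\pm iN_j\tau}(z_j^\pm+\xi_j^\pm)\quad(j\le3),\qquad\hat z_j^\pm=\xi_j^\pm\quad(j>3),$$
where $\xi_j^\pm$ has mean zero for $j\le3$. Loops are measured by the sum of the moduli of their Fourier coefficients.

**Lemma 3.2.** *On (3.5) there are holomorphic maps $\xi=O(Q^{-10})$ and $\Phi_j^\pm=\mu_jz_j^\pm+O(Q^{-12})$, $j\le3$, such that*
$$\mp i\omega\,\partial_\tau\hat z_j^\pm=\nu_j(I(\hat z))\hat z_j^\pm+V_j^\pm(\hat z)+i\eta W_j^\pm(\hat z)-\Phi_j^\pm e^{\pm iN_j\tau},\tag{3.7}$$
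*with the last term omitted for $j>3$. They are unique subject to $\|\xi\|\le Q^{-3}$.*

*Proof.* For $j\le3$, equation (3.7) reads
$$(\mathcal D\xi-\mathcal N\xi)_j^\pm=\mu_jz_j^\pm-\Phi_j^\pm+\mu_j\xi_j^\pm+O(\|\xi\|^2)+O(Q^{-12}),$$
where
$$(\mathcal D\xi)_j^\pm=\mp i\omega\,\partial_\tau\xi_j^\pm,\qquad(\mathcal N\xi)_j^\pm=z_j^\pm\sum_{l\le3}\partial_l\nu_j(I)\,(z_l^-\xi_l^++z_l^+\xi_l^-).$$
On loops of mean zero, $\|\mathcal D^{-1}\|=O(Q)$. Each loop $\mathcal D^{-1}\mathcal N\xi$ has components of the form $\pm z_j^\pm\psi_j(\tau)$, and $\mathcal N$ annihilates such loops. Therefore
$$(\mathcal D-\mathcal N)^{-1}=(1+\mathcal D^{-1}\mathcal N)\mathcal D^{-1}=O(Q^2).$$
For $j>3$ the linear operator is $\mp i\omega\partial_\tau-s_j$, whose inverse is $O(Q)$.

The remaining terms have Lipschitz constant $O(Q^{-3})$ on $\|\xi\|\le Q^{-3}$. After the means are removed for $j\le3$, their value at $\xi=0$ is $O(Q^{-12})$. The contraction principle gives $\xi$, and taking means gives $\Phi$. ∎

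The construction has the following properties.

- It is equivariant under time shifts, which act by $z_j^\pm\mapsto e^{\pm iN_j\tau_0}z_j^\pm$.
- If $z^\pm,\mu,i\eta,\kappa,s$ are real, the iteration preserves real Fourier coefficients, so $\Phi$ is real.
- If $z^-=\overline{z^+}$ and $\mu,\eta,\kappa,s$ are real, the loop consists of real states and $\Phi^-=\overline{\Phi^+}$.
- For $\eta=0$, both $\xi$ and $\Phi_j^\pm-\mu_jz_j^\pm$ vanish to order $d$ at $z=0$.

Write $z^{(k)}=\prod_j(z_j^{\operatorname{sgn}k_j})^{|k_j|}$. Equivariance gives the expansion
$$H_j:=z_j^-\Phi_j^+=I_j(\mu_j+T_j)+\sum_{k\in\Lambda\setminus0}h_j^k\,z^{(k)}.\tag{3.8}$$
The coefficients are holomorphic in $(I,\mu,\eta,\kappa,s)$ for $|I_j|<R^2$. Averaging over the three phases, on tori where $|z_j^{\operatorname{sgn}k_j}|$ approaches $R$, gives
$$T_j=O(Q^{-11}),\qquad|h_j^k|\le R^{-|k|}.\tag{3.9}$$
For real parameters, a real state with $I_1I_2I_3\ne0$ and $H=0$ yields a periodic solution of (2.1).

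Call $p=(I_2,I_3,s)$ a *label*. At $I_1=\eta=0$, the equation $\mu+T=0$ has a unique solution $\mu^0(p,\kappa)=O(Q^{-11})$, since $\partial_\mu T=O(Q^{-8})$ there. This solution is holomorphic and vanishes for $I_2=I_3=0$. Evaluating at $I_1=\eta=0$ and $\mu=\mu^0$, define
$$a^k=(h_j^k-h_j^{-k})_{j\le3},\qquad A=(a^u,a^v,a^w),\qquad b=(-iI_j\partial_\eta T_j)_{j\le3},$$
$$F=\det A\cdot\det(a^u,b,a^w)\cdot\det(a^u,a^v,b).$$
These are real for real $(p,\kappa)$. The vector $a^k$ describes how harmonic $k$ exchanges energy with the three modes, and $b$ describes the damping.

We have $b=O(Q)$ and, by (3.4), $|u|+|v|+|w|<0.77(Q+N_2)$. By (3.9), every minor of the matrix $(a^u,a^v,a^w,b)$ is $o(E^{-\gamma})$. In particular,
$$|F|\le E^{-3\gamma}.\tag{3.10}$$

### 3.4 The three harmonics near uncoupled pendulums

Write $(I_2,I_3)=r^2(\iota_2,\iota_3)$, and fix a compact neighborhood $\mathcal W_*\subset\mathcal W$ of $\kappa_*$. The next lemma is where the conductances are needed.

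**Lemma 3.3.** *For each $s\in\mathcal S$, the maximum of $|F|$ over $\kappa\in\mathcal W_*$ and $|\iota_2|,|\iota_3|\le1$ is at least $C^{-Q}$.*

*Proof.* We compute $a^k$ at $I=0$ for $k\in\{u,v,w\}$. There $\mu^0=0$, so $\Omega_j=\omega N_j$ for $j\le3$ and $\Omega_j=s_j$ for $j>3$.

**Step 1. A formal description of $a^k$.** Introduce variables $Z_1,Z_2,Z_3$, and put
$$Z^{[k]}=\prod_jZ_j^{|k_j|},\qquad D=\sum_j\operatorname{sgn}(k_j)\,\Omega_jZ_j\partial_{Z_j}.$$
Write $\equiv$ for equality of the coefficients of all proper divisors of $Z^{[k]}$. There is a polynomial $Y=\sum_{j\le3}Z_je_j+\cdots$ satisfying
$$D^2Y-\Omega^2Y+g(Y)\equiv\sum_{j\le3}\alpha_j\,\frac{Z^{[k]}}{Z_j}\,e_j.\tag{3.11}$$
Indeed, by Lemma 3.1(3) and the definition of $\mathcal S$, the recursion for its nonlinear coefficients has a zero denominator only at the three terms on the right. We set those three coefficients of $Y$ to zero. Then $\alpha_j$ is the coefficient of $Z^{[k]}/Z_j$ in $g_j(Y)$. Replacing $k$ by $-k$ does not change (3.11).

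We claim that
$$a_j^k|_{I=0}=\operatorname{sgn}(k_j)\,\alpha_j/(2\Omega_j).\tag{3.12}$$
Both sides are odd in $k$, so we may replace $k$ by $-k$ and assume $k_j<0$. Then $h_j^{-k}=0$ at $I=0$, because $z_j^-$ divides $H_j$.

Restrict Lemma 3.2 to $\mu=\eta=0$, $z_l^{\operatorname{sgn}k_l}=Z_l$ and $z_l^{-\operatorname{sgn}k_l}=0$. On this subspace $I=0$, and $h_j^k$ is the coefficient of $Z^{[k]}/Z_j$ in $\Phi_j^+$. By equivariance, $-i\omega\partial_\tau$ acts as $D$. The only proper divisors of $Z^{[k]}$ that can occur in $\Phi$ are the $Z^{[k]}/Z_l$. Since $\Psi$ is tangent to the identity, $\zeta=\Psi(\hat z(0))$ satisfies
$$\pm D\zeta^\pm\equiv\Omega\zeta^\pm-\tfrac12\Omega^{-1}g(\zeta^++\zeta^-)-\Phi^\pm.$$
Hence $\zeta^++\zeta^-$ agrees with $Y$ on divisors of degree at most $|k|-2$. The coefficient of $Z^{[k]}/Z_j$ in the equation for $\zeta_j^+$ now gives $h_j^k=-\alpha_j/(2\Omega_j)$, proving (3.12).

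**Step 2. A test family.** Among the lines between machines $1,\dots,n$, keep only $B_{12}$, $B_{13}$ and $G_{13}$, all small. Set $L=0$, and adjust the $K_j$ so that the frequencies remain exactly $\Omega$. The eigenvalues are simple, so this defines an analytic family in $\mathcal K$ through $\kappa_*$. Its complex radius can be chosen independently of $Q$ and $s$.

If machine 2 or machine 3 is disconnected, no monomial of $Y$ or $g(Y)$ contains both $Z_2$ and $Z_3$, so $\alpha=0$. Thus the expansion of $\alpha$ starts with a combination of $B_{12}B_{13}$ and $B_{12}G_{13}$. We compute these two terms separately.

Put $\varepsilon_2=B_{12}$. Let $\varepsilon_3$ be either $B_{13}$ or $G_{13}$, the other being zero. Set $\vartheta_2=\theta_{12}$ and $\varsigma_j=1$ for $j\ne3$, and
$$(\vartheta_3,\varsigma_3)=(\theta_{13},1)\ \text{ for }B_{13},\qquad(\vartheta_3,\varsigma_3)=(\theta_{13}+\tfrac\pi2,-1)\ \text{ for }G_{13}.$$
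In either case $\varsigma_jM_jf_j=\partial_j\mathcal U$, where
$$\mathcal U=\sum_{j=2,3}\varepsilon_j\cos(x_1-x_j+\vartheta_j)+(\text{terms depending on a single }x_l).$$

Let $X=SY$ and $\mathcal L=\mathcal U(X)-\frac12\sum_l\varsigma_lM_l(DX_l)^2$. Let $\langle\cdot\rangle$ denote the coefficient of $Z^{[k]}$, which vanishes on the range of $D$. For a variation $X'$ without constant term, the variation of $\langle\mathcal L\rangle$ is therefore
$$\Big\langle\sum_l\varsigma_lM_l\big(D^2X_l+f_l(X)\big)X_l'\Big\rangle.\tag{3.13}$$
Taking $X'=Z_j\partial_{Z_j}X$ and using (3.11), we obtain
$$|k_j|\,\langle\mathcal L\rangle=\alpha_j\sum_l\varsigma_lM_lS_{lj}^2=\alpha_j\big(\varsigma_j+O(|\varepsilon_2|+|\varepsilon_3|)\big).\tag{3.14}$$

**Step 3. The mixed derivative of $\langle\mathcal L\rangle$.** At $\varepsilon_3=0$ we have $\alpha=0$, so (3.13) vanishes. A term depending on a single $X_l$ then misses $Z_2$ or $Z_3$. It follows that
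$$\partial_{\varepsilon_3}\langle\mathcal L\rangle|_{\varepsilon_3=0}=\langle\cos(X_1-X_3+\vartheta_3)\rangle.$$
Differentiating again, at $\varepsilon_2=\varepsilon_3=0$ we get
$$\partial_{\varepsilon_2}\partial_{\varepsilon_3}\langle\mathcal L\rangle=-\langle\sin(X_1-X_3+\vartheta_3)\,\Xi\rangle,\qquad\Xi=\partial_{\varepsilon_2}X_1.\tag{3.15}$$

For uncoupled pendulums, $X_j\equiv4\arctan t_j$ with $t_j=Z_j/(4\sqrt{M_j})$. We have
$$e^{4i\arctan t}=1+\sum_{l\ge1}4l(it)^l,\qquad e^{8i\arctan t}=1+8it+32(it)^2+88(it)^3+\cdots.\tag{3.16}$$
For $j=2,3$, the coefficient of $t_j^{|k_j|}$ in $\sin(X_1-X_j+\vartheta_j)$ is thus
$$4|k_j|\sin(X_1+\vartheta_j-|k_j|\pi/2).$$

The variational equation is
$$(D^2-\Omega_1^2\cos X_1)\,\Xi\equiv M_1^{-1}\sin(X_1-X_2+\vartheta_2)+(\text{terms in }Z_1\text{ alone}).$$
Only the monomials $t_1^lt_2^{|k_2|}$ with $l\le k_1\le3$ matter in (3.15). On their coefficients, the operator on the left is $k_2^2\Omega_2^2(\mathrm{Id}+O(Q^{-1}))$. Solve for $\Xi$, convert the product of sines in (3.15) into cosines, and apply the second formula in (3.16). This gives
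$$\partial_{\varepsilon_2}\partial_{\varepsilon_3}\langle\mathcal L\rangle=C_k\Big(\cos\big(\vartheta_2+\vartheta_3+(k_1-|k_2|-|k_3|)\tfrac\pi2\big)+O(Q^{-1})\Big),\tag{3.17}$$
where
$$C_k=\frac{8\,|k_3|\,d_{k_1}}{M_1\Omega_2^2\,|k_2|}\prod_{j\le3}(4\sqrt{M_j})^{-|k_j|}\ge C^{-Q},\qquad(d_1,d_2,d_3)=(8,32,88).$$

**Step 4. The determinants.** Fix $\beta$ with $\sin2\beta\ne0$ and $\sin2(\theta_{12}+\theta_{13}+\beta)\ne0$. Take $(B_{12},B_{13},G_{13})=\varepsilon(1,\cos\beta,\sin\beta)$, and put
$$\Theta_k=\theta_{12}+\theta_{13}+(k_1-|k_2|-|k_3|)\tfrac\pi2,\qquad\lambda_k=\frac{\cos(\Theta_k-\beta)}{\cos(\Theta_k+\beta)}.$$
By (3.12), (3.14) and (3.17), the vector $(2\Omega_1a_1^k,\ 2\Omega_2a_2^k/Q,\ 2\Omega_3a_3^k/Q)$ has leading term
$$\varepsilon^2C_k\cos(\Theta_k+\beta)\Big[\big(k_1,\ k_2/Q,\ \lambda_kk_3/Q\big)+O(Q^{-1})\Big].$$

The number $\lambda_k$ depends only on the parity of $|k|$. Its two values differ, because
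$$\frac{\cos(\Theta-\beta)}{\cos(\Theta+\beta)}-\frac{\sin(\Theta-\beta)}{\sin(\Theta+\beta)}=\frac{2\sin2\beta}{\sin2(\Theta+\beta)}.$$
The three vectors $(k_1,k_2/Q,\lambda_kk_3/Q)$ have determinant $(\lambda_ww_3-\lambda_uu_3-\lambda_vv_3)/Q$. By Lemma 3.1(2) and $w=u+v$, this equals $\pm(\lambda_{\rm even}-\lambda_{\rm odd})k_3/Q$ for one $k\in\{u,v,w\}$. It is therefore bounded away from zero. The minors formed by their first two entries equal $\pm1$.

Finally, set $\iota_2=0$, so that $b=r^2\iota_3(-i\partial_\eta T_3)e_3$. At $I=0$ and $\kappa=\kappa_*$, the linear part of (3.1) gives $-i\partial_\eta T_3=\Gamma_3/2$. Consequently the coefficient of $\iota_3^2\varepsilon^{14}$ in $F$ has modulus at least $C^{-Q}$. Cauchy's inequality on a fixed bidisc completes the proof. ∎

### 3.5 From the test family to the given networks

We use two standard facts about plurisubharmonic functions [14, 15]. On a connected complex manifold, nonpositive plurisubharmonic functions whose maxima on a fixed compact set are bounded below form a bounded family in $L^1_{\rm loc}$. Also, a subset of $\mathbb R^l\subset\mathbb C^l$ of positive Lebesgue measure is not pluripolar.

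Put
$$\mathcal X=\mathcal W\times\{|\iota_2|,|\iota_3|<3\},\qquad\mathcal X_*=\mathcal W_*\times\{|\iota_2|,|\iota_3|\le1\},\qquad\mathcal X_0=\mathcal K_0\times(1,2)^2.$$

**Lemma 3.4.** *There is $C_0\ge1$, depending only on these three sets, with the following property. If $t>0$, and $\phi$ is holomorphic on $\mathcal X$ with $|\phi|\le e^t$ and $\max_{\mathcal X_*}|\phi|\ge e^{-t}$, then $|\phi|>e^{-C_0t}$ on at least half of $\mathcal X_0$.*

*Proof.* Otherwise there are plurisubharmonic functions $\psi_l=t_l^{-1}\log|\phi_l|-1\le0$ with $\max_{\mathcal X_*}\psi_l\ge-2$ and $\psi_l\le-2^l$ on half of $\mathcal X_0$. By the first fact, $\sum2^{-l}\psi_l$ is plurisubharmonic and not identically $-\infty$. It equals $-\infty$ at each point that belongs to infinitely many of these halves. Such points have positive measure in $\mathcal X_0$, contradicting the second fact. ∎

The constant $C_0$ does not depend on $\gamma$, so we may now fix $\gamma=10^{-3}/(3C_0+3)$.

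Let $\mathcal K_1\subset\mathcal K$ be an open neighborhood of $\mathcal K_0$, relatively compact in $\mathcal W$, on which the twist is bounded away from zero. Call $(p,\kappa)$ *good* if
$$p\in\Pi:=(r^2,2r^2)^2\times\mathcal S,\qquad\kappa\in\mathcal K_1,\qquad|F(p,\kappa)|>E^{3C_0\gamma}.$$
By (3.10) and Lemma 3.3, Lemma 3.4 applies to $F$ for each $s\in\mathcal S$, with $e^{-t}=E^{3\gamma}$. The good pairs therefore form an open set containing at least half of $\Pi\times\mathcal K_0$.

At a good pair, each of the three factors of $F$ has modulus at least $E^{(3C_0+2)\gamma}$. Put $(c_u,c_v,c_w)^\top=-A^{-1}b$. Cramer's rule gives
$$\|A^{-1}\|,\ |c_u|,\ |c_v|^{\pm1},\ |c_w|^{\pm1}\le E^{-0.001}.\tag{3.18}$$

Let $\Omega^\flat(p,\kappa)$ be the frequency vector defined by (3.6) at $I_1=0$ and $\mu=\mu^0$. The first two derivatives of $\mu^0$ in $p$ are $O(Q^{-5})$. Thus $D_p\Omega^\flat$ converges uniformly, as $Q\to\infty$, to a block triangular matrix independent of $p$. Its determinant is the twist divided by $\Omega_3^0$. In particular, $\Omega^\flat(\cdot,\kappa)$ is a local diffeomorphism with bounded inverse derivative and bounded second derivatives.

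This map is also injective on $\Pi$. It differs by $O(Q^{-11})$ from the map with $\mu=0$, which is uniformly bi-Lipschitz on the convex hull of $\Pi$. Two labels with the same image are therefore $O(Q^{-11})$ apart, and the derivative estimate applies along the segment joining them. Finally, (3.3) and $Q^{-1/2}\ll r^2$ give
$$|\Omega^\flat-\Omega^0|\le Cr^2.\tag{3.19}$$

### 3.6 Solution of the reduced equations

**Proposition 3.5.** *If $(p,\kappa)$ is good, then $Q^{-1/6}$ is a cycle scale of the network with parameters $(\Omega^\flat(p,\kappa),\kappa)$.*

*Proof.* Fix $0<\eta\le\exp(-Q^{7/6})$, so that $\eta\le E^{10}$. We solve $H=0$ together with $\Omega=\Omega^\flat(p,\kappa)$. The quantities $A,b,c_u,c_v,c_w$ are evaluated at the given good pair.

**Step 1. The unknowns.** Let $(p',\mu',q_u,q_v,q_0)$ range over the real convex compact set
$$|p'-p|\le E^{0.1},\qquad|\mu'|\le E^{0.2},\qquad|q_u-c_u|\le1,\qquad q_v,q_0\in[\tfrac12,2].\tag{3.20}$$
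Take $(I_2,I_3,s)=p'$ and $\mu=\mu^0(p',\kappa)+\mu'$. Write $z_j^\pm=\rho_je^{\pm i\varphi_j}$ with real $\rho_j$, and put $\rho^{[k]}=\prod\rho_j^{|k_j|}$. Then $z^{(k)}=\rho^{[k]}e^{ik\cdot\varphi}$.

Let $\rho_3=\sqrt{I_3}$, and let $\rho_2=\pm\sqrt{I_2}$ have the sign of $c_w/c_v$. Since $u_2$ is odd, we can define $\rho_1>0$ by
$$\rho_1^2=q_0\,\frac{c_w}{c_v}\,\rho_2^{|u_2|}\rho_3^{|u_3|},\qquad\text{equivalently}\qquad\frac{\rho^{[w]}}{\rho^{[v]}}=q_0\,\frac{c_w}{c_v}.$$
Define the phases by
$$\varphi_3=0,\qquad u\cdot\varphi=\eta q_u/\rho^{[u]},\qquad v\cdot\varphi=\eta c_vq_v/\rho^{[v]}.$$

By (3.4) and (3.18), $\log\rho_1/\log E$ is within $0.001+o(1)$ of $\frac12-\sigma=0.11803\ldots$. It follows that
$$E^{0.239}\le I_1\le E^{0.233},\qquad|q_u\rho^{[w]}/\rho^{[u]}|\le E^{0.025},\tag{3.21}$$
and, for all $k\in\Lambda$,
$$R^{-|k|}|\rho^{[k]}|\le E^{0.98\|k\|},\qquad|k\cdot\varphi|\le C\|k\|\,\eta E^{-0.51}.\tag{3.22}$$

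**Step 2. The real parts.** By (3.9), (3.22) and Lemma 3.1(1), the sum over $k\ne0$ in (3.8) is $O(E^{0.462})$. Divide by $I_j$ and use the definition of $\mu^0$ to obtain
$$\operatorname{Re}H_j/I_j=\mu_j'+O(Q^{-8}|\mu'|)+O(E^{0.22}).\tag{3.23}$$
From (3.6) we also have
$$\Omega-\Omega^\flat(p,\kappa)=D_p\Omega^\flat(p,\kappa)\,(p'-p)+O(E^{0.2}).\tag{3.24}$$

**Step 3. The imaginary parts.** The coefficients in (3.8) are real at $\eta=0$. We evaluate $\eta^{-1}\operatorname{Im}H$ with the following errors.

- Replacing the $h^k$ by their values at $\eta=0$ costs $O(Q^{12}E^{0.462})$.
- After this replacement, all harmonics other than $\pm u,\pm v,\pm w$ together contribute at most $CE^{0.98\cdot0.68-0.51}\le E^{0.15}$.
- Linearizing $T$ in $\eta$, and replacing the three remaining sines by their arguments, costs $O(E)$.
- The arguments of the remaining coefficients are within $O(E^{0.1})$ of those defining $A$ and $b$. By Cauchy's estimates and (3.18), replacing the coefficients by $A$ and $b$ costs $O(E^{0.09})$.

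Since $w\cdot\varphi=u\cdot\varphi+v\cdot\varphi$, the result is
$$\eta^{-1}\operatorname{Im}H=b+A\big(q_u,\ c_vq_v,\ c_wq_0q_v+q_u\rho^{[w]}/\rho^{[u]}\big)^\top+O(E^{0.09}).$$
Multiply by $A^{-1}$ and use (3.18) and (3.21). The equation $\operatorname{Im}H=0$ becomes
$$q_u=c_u+\epsilon_1,\qquad q_v=1+\epsilon_2,\qquad q_0q_v=1+\epsilon_3,\tag{3.25}$$
where the $\epsilon_j$ are continuous functions on (3.20) of size $O(E^{0.02})$.

**Step 4. A fixed point.** Consider the map
$$p'\mapsto p'-D_p\Omega^\flat(p,\kappa)^{-1}\big(\Omega-\Omega^\flat(p,\kappa)\big),\qquad\mu_j'\mapsto\mu_j'-\operatorname{Re}H_j/I_j,$$
$$(q_u,q_v,q_0)\mapsto\Big(c_u+\epsilon_1,\ 1+\epsilon_2,\ \frac{1+\epsilon_3}{1+\epsilon_2}\Big).$$
By (3.23)–(3.25), it sends the set (3.20) continuously into itself. Brouwer's theorem gives a fixed point, and hence a real periodic solution for the required network.

Since $|\rho_2|,|\rho_3|\asymp r$, $\rho_1\ll r$ and $\xi=O(Q^{-10})$, this solution is nonconstant and satisfies $|(x,\dot x)|\asymp Q^{-1/5}$ at all times. It therefore lies in the shell with radii $Q^{-1/3}$ and $Q^{-1/6}$. ∎

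### 3.7 Proof of Theorem 2.1

Let $\mathcal O$ be the interior of the set of networks with a cycle scale smaller than $\varrho_0$. Let $\mathcal B$ be the set of parameters $(\Omega,\kappa)$ whose network is not in $\mathcal O$. Suppose that the closed set $\mathcal B$ has positive measure.

By the Lebesgue density theorem and Fubini's theorem, there are a rationally independent $\Omega^0$ and a set of $\kappa$ of positive measure for which $\Omega^0$ is a density point of $\{\Omega:(\Omega,\kappa)\in\mathcal B\}$. Remove the null set where the twist vanishes, and choose a compact subset $\mathcal K_0$ of positive measure. By dominated convergence, for every fixed $C$,
$$\operatorname{meas}\Big(\big(\{|\Omega-\Omega^0|\le Cr^2\}\times\mathcal K_0\big)\setminus\mathcal B\Big)=o(r^{2n})\qquad(r\to0).\tag{3.26}$$

Apply Sections 3.2–3.6 to $\Omega^0$ and $\mathcal K_0$, with $Q^{-1/6}<\varrho_0$. The image of the good pairs under $(p,\kappa)\mapsto(\Omega^\flat(p,\kappa),\kappa)$ is open, so Proposition 3.5 shows that it is disjoint from $\mathcal B$.

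This map is injective, and its Jacobian determinant is bounded away from zero. The good pairs fill at least half of $\Pi\times\mathcal K_0$, and $\operatorname{meas}\Pi\asymp r^{2n}$. By (3.19), the left side of (3.26) is therefore at least $cr^{2n}$ for all large primes $Q$, with $c>0$. This contradiction shows that $\mathcal B$ is null. ∎

## 4 Rate of Decay and a Two-Machine Example

Throughout this section the damping is uniform, $\Gamma=\mathrm{Id}$.

### 4.1 A lower bound

**Proposition 4.1.** *Assume **A2**. Let $d\ge2$, and suppose that $k\cdot\Omega\ne0$ for all $k\in\mathbb Z^n$ with $0<|k|\le d$. Then there is $c>0$ such that $\operatorname{rad}(\eta)\ge c\,\eta^{1/(d-1)}$ for small $\eta$.*

*Proof.* On real states, with $z=z^+$, equation (3.2) reads
$$\dot z_j=i\nu_j(I)z_j-\tfrac\eta2(z_j-\bar z_j)+O(|z|^d+\eta|z|^2).$$
The function $\mathcal V=\sum_j\big(|z_j|^2-\frac\eta{2\Omega_j}\operatorname{Im}z_j^2\big)$ is comparable to $|z|^2$ and satisfies
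$$\dot{\mathcal V}=-\eta|z|^2+O\big(\eta^2|z|^2+\eta|z|^3+|z|^{d+1}\big).$$
For small $\eta$, this is at most $-\eta|z|^2/2$ whenever $|z|^{d-1}$ is below a small multiple of $\eta$. ∎

For almost every network in Corollary 2.2, the radius thus tends to zero more slowly than any power of $\eta$. The case $d=2$ always applies and gives $\operatorname{rad}(\eta)\ge c\eta$. The next example shows that this general bound is sharp.

### 4.2 Two-machine system

Take $n=2$, $M=\mathrm{Id}$, $\theta=0$ and
$$B_{10}=\tfrac25,\qquad B_{20}=\tfrac{11}5,\qquad B_{12}=\tfrac65,\qquad G_{10}=G_{20}=0,\qquad G_{12}=\varepsilon.\tag{4.1}$$
The mechanism here is the explosive resonance known from wave interactions [16].

**Theorem 4.2.** *For every $\varepsilon\ne0$ there are $c,C,\eta_0>0$ such that, for $0<\eta<\eta_0$, the network (4.1) satisfies $c\eta\le\operatorname{rad}(\eta)\le C\eta$. Moreover, $\partial\mathcal A_\eta$ contains a hyperbolic periodic orbit with exactly one unstable multiplier, lying within distance $C\eta$ of the origin.*

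*Proof.* The frequencies are $1$ and $2$, with eigenvectors $(2,1)/\sqrt5$ and $(-1,2)/\sqrt5$. In these coordinates,
$$g(y)=\frac{\varepsilon}{10\sqrt5}\,(y_1-3y_2)^2\,(3,1)^\top+O(|y|^3).$$
The coefficient $\alpha$ of $y_1y_2$ in $g_1$ and the coefficient $\beta$ of $y_1^2$ in $g_2$ satisfy $\alpha=-18\beta\ne0$.

In (3.1), substitute $\zeta_1^+=\eta\sqrt{-2/(\alpha\beta)}\,Z_1$ and $\zeta_2^+=i\eta Z_2/\alpha$. A change of variables within $O(\eta)$ of the identity removes the nonresonant terms of order $\eta$. On bounded sets this leaves
$$\dot Z_1=iZ_1+\tfrac\eta2(-Z_1+\bar Z_1Z_2)+O(\eta^2),\qquad\dot Z_2=2iZ_2+\tfrac\eta2(-Z_2+Z_1^2)+O(\eta^2).$$
Write $Z_1=ae^{i\varphi}$ and $Z_2=\psi e^{2i\varphi}$, with $a>0$ and $\psi\in\mathbb C$. Then
$$\frac{da}{d\varphi}=\frac\eta2\,a(\operatorname{Re}\psi-1)+O(\eta^2),\qquad\frac{d\psi}{d\varphi}=\frac\eta2\,(a^2-\psi-2i\psi\operatorname{Im}\psi)+O(\eta^2),$$
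with smooth remainders that are periodic in $\varphi$.

The truncated system has the equilibrium $a=\psi=1$, with eigenvalues $\frac\eta2(1,-2,-3)$. Its unstable manifold is the ray $a=\psi>0$, on which $da/d\varphi=\frac\eta2a(a-1)$. By the averaging theorem [17, Theorem 4.1.1], a hyperbolic equilibrium of the truncated system continues to a hyperbolic periodic orbit of the same index, with an $O(\eta)$-close local unstable manifold. This orbit gives the upper bound, and Proposition 4.1 gives the lower bound.

By Proposition 4.1, $\mathcal A_\eta$ contains a ball $|Z|<c'$ with $c'$ independent of $\eta$. The unstable branch with $a<1$ follows the truncated solution for times of order $1/\eta$, so it enters this ball. Its backward orbit lies in $\mathcal A_\eta$ and converges to the periodic orbit, which therefore lies in $\partial\mathcal A_\eta$. ∎

The reduced system of (4.1) attracts a fixed neighborhood of the origin, so it has no counterpart of this part of the boundary.

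## 5 Conclusion

For the classical model with at least three machines, under **A1** and **A2**, almost every network has no neighborhood of the operating point that is attracted for all small dampings. Any estimate of the DOA that contains a damping-independent neighborhood of that point eventually includes states that do not return to it. This applies to estimates built from the reduced system and to damping-independent numerical energy functions. The two-machine example shows that periodic orbits of index one, which [3] computes for the reduced system, must also be sought in the full system.

Theorem 2.1 is asymptotic and gives no usable damping threshold for a particular grid. It does not cover null families of networks, such as those with a prescribed sparse pattern. We have not shown that its periodic orbits lie on the boundary, or that the nearby states that fail to return have positive volume. Whether the almost-everywhere statement holds for $n=2$ is left open.
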